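\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spd}{spd}
\DeclareMathOperator{\spn}{spn}

\begin{document}
\title[Spreads of matrices with complex eigenvalues]{Sharp Bounds on Spreads of Matrices with Complex Eigenvalues Related to the Fourth Central Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu_r=\E(Z-\E Z)^r$, where $Z$ is a complex random variable whose values have diameter $d$. We prove that $|\mu_4|\le\frac{5}{48}d^4$ and $256|\mu_4|^2+32d^4|\mu_2|^2\le 3d^8$. Together with $|\mu_2|\le d^2/4$, these imply every upper bound for a nondecreasing function of $|\mu_2|$ and $|\mu_4|$. For each $n\ge3$, the bound $\lfloor n^2/4\rfloor d^{2k}$ for the sum of the $2k$-th powers of the differences of $n$ real numbers is shown to persist for complex numbers exactly when $2k=2$, $4$ or $8$. Lower bounds follow for the spread of an arbitrary complex matrix in terms of traces, and for the span of an arbitrary complex polynomial in terms of its first five coefficients.
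\end{abstract}

\thanks{AMS classification 60E15, 15A42, 30C15}
\keywords{Complex central moments, Diameter, Trace, Spread, Span, Polynomial}
\maketitle

\section{Introduction}

For a real random variable of range $d$, Popoviciu \cite{pop} and Sharma et al.\ \cite{partI} proved that
\begin{equation}\label{real1}
\mu_2\le\frac{d^2}{4},\qquad |\mu_3|\le\frac{d^3}{6\sqrt3},\qquad \mu_4\le\frac{d^4}{12}.
\end{equation}
Sharma, Kumar, Saini and Devi \cite{partII} added the inequalities
\begin{equation}\label{real2}
\mu_4+3\mu_2^2\le\frac{d^4}{4},\qquad \mu_2\mu_4\le\frac{4d^6}{243},\qquad \mu_2\mu_4-\mu_2^3\le\frac{d^6}{108},
\end{equation}
and, for the central moments $m_r$ of $n$ equally weighted real numbers,
\begin{equation}\label{real3}
n^2(m_4+3m_2^2)\le\lfloor n^2/4\rfloor\, d^4 .
\end{equation}
The central moments of the eigenvalues of an $n\times n$ matrix $A$ are $\frac1n\tr B^r$, where $B=A-\frac{\tr A}{n}I$. Each of these inequalities therefore bounds from below the spread \cite{mir} of a matrix with real eigenvalues, and likewise the span \cite{rob} of a polynomial with real roots. See \cite{vk} for later work under the same hypothesis.

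The traces can be computed for every matrix, while reality of the spectrum is often unknown or false. What do the traces say about the spread when this hypothesis is dropped? The question concerns the complex numbers
\[
\mu_r=\E(Z-\E Z)^r,
\]
with no absolute value inside the expectation, and $d$ becomes the diameter of the set of values of $Z$.

The earlier bounds of this kind known to us, beyond the second moment, are for absolute moments. L\'eka \cite[Corollary 1]{leka} proved that
\begin{equation}\label{leka}
\E|Z-\E Z|^4\le\tfrac{4}{27}d^4 ,
\end{equation}
and hence $|\mu_4|\le\frac4{27}d^4$. Lim and McCann \cite{lm} found the sharp bounds for the variance and for optimally recentred absolute moments of a random vector of given diameter. Closest in spirit is the work of Isaev and McKay \cite{im}, who bound $|\E e^{Z-\E Z}-1|$ in terms of $d$. The reduction to three atoms used below is also used there.

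We find the sharp complex form of every inequality in \eqref{real1}--\eqref{real3}. For $d=1$, the best bounds on the moduli are as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|cccccc}
 & \mu_2 & \mu_3 & \mu_4 & \mu_4+3\mu_2^2 & \mu_2\mu_4 & \mu_2\mu_4-\mu_2^3\\ \hline
\text{real} & \frac14 & \frac1{6\sqrt3} & \frac1{12} & \frac14 & \frac4{243} & \frac1{108}\\
\text{complex} & \frac14 & \frac1{3\sqrt3} & \frac5{48} & \frac14 & \frac{3\sqrt2}{256} & \frac{\sqrt3}{144}
\end{array}
\]
A short argument handles three of the columns (Theorem 2.1 and Corollary 2.2, below). The main result is the sharp joint bound for $|\mu_2|$ and $|\mu_4|$ (Theorem 2.3, Corollary 2.4). Its extremal distributions sit on the vertices of an equilateral triangle and have their mean on the incircle. For real $c$, the best bound for $|\mu_4+c\mu_2^2|$ is the same in the real and complex cases exactly when $c\le-3$ or $c\ge1$ (Corollary 2.5). The inequality \eqref{real3} remains true for complex numbers, and among its analogues of higher degree only the one of degree eight does (Theorem 2.7). We then bound the spread of an arbitrary matrix (Theorems 3.1 and 3.2), treat positive unital linear functionals of normal matrices (Theorem 3.4), and bound the span of an arbitrary polynomial (Theorem 4.1).

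\section{Main Results}

Throughout, $Z$ takes finitely many complex values $z_i$ with probabilities $p_i>0$. We write $d=\max|z_i-z_j|$ and $v=\E|Z-\E Z|^2$. The inequalities pass to all bounded complex random variables by approximation. In proofs we take $d=1$.

After a rotation $\mu_2\ge0$, and then $\mu_2$ is at most the variance of $\re Z$. So \eqref{real1} gives the elementary bound
\begin{equation}\label{mu2}
|\mu_2|\le d^2/4 .
\end{equation}

We first describe the extremal distributions. Let $\omega=e^{2\pi i/3}$, let $Z$ take its values among the points $\omega^j/\sqrt3$, $j=0,1,2$, and put $\zeta=\sqrt3\,\E Z$. Expanding the powers gives
\begin{equation}\label{equi}
3v=1-|\zeta|^2,\qquad 3\mu_2=\bar\zeta-\zeta^2,\qquad 3\mu_4=-\zeta+2\zeta|\zeta|^2-\zeta^4 .
\end{equation}
Let $Z_\phi$ be the variable with probabilities $\frac13\bigl(1+\cos(\phi-\frac{2\pi j}{3})\bigr)$. It has $d=1$ and $\zeta=\frac12e^{i\phi}$. With $\eta=e^{3i\phi}$ we get $\mu_2=\frac1{12}e^{-i\phi}(2-\eta)$ and $\mu_4=-\frac1{48}e^{i\phi}(4+\eta)$, so that
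\begin{gather}
|\mu_2|^2=\frac{5-4\cos3\phi}{144},\qquad |\mu_4|^2=\frac{17+8\cos3\phi}{2304},\label{fam}\\
144\,|\mu_4+c\mu_2^2|=|12+4c+(3-c)\eta-4c\bar\eta|.\label{famc}
\end{gather}
As $\phi$ goes from $0$ to $\pi/3$, the probabilities go from $(\frac23,\frac16,\frac16)$ to $(\frac12,\frac12,0)$, and $|\mu_2|$ goes from $\frac1{12}$ to $\frac14$.

\begin{theorem}
For every $Z$ we have
\begin{equation}\label{quick}
|\mu_4-\mu_2^2|+2|\mu_2|^2\le\frac{d^4}{8}\qquad\text{and}\qquad |\mu_3|\le\frac{d^3}{3\sqrt3}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\E Z=0$, and let $Z'$ be an independent copy of $Z$. Then
\[
2\E|Z|^4+4v^2+2|\mu_2|^2=\E|Z-Z'|^4\le\E|Z-Z'|^2=2v .
\]
Since $\E|Z^2-\mu_2|^2=\E|Z|^4-|\mu_2|^2$, this says that
\begin{equation}\label{key}
\E|Z^2-\mu_2|^2+2|\mu_2|^2\le v-2v^2\le\tfrac18 .
\end{equation}
The first inequality follows because $\mu_4-\mu_2^2=\E(Z^2-\mu_2)^2$. For the second we argue as in the usual proof of Pearson's inequality. We have $\mu_3=\E\,Z(Z^2-\mu_2)$, so the Cauchy--Schwarz inequality and \eqref{key} give $|\mu_3|^2\le v^2(1-2v)\le\frac1{27}$.
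\end{proof}

By \eqref{fam} and \eqref{famc}, the first inequality in \eqref{quick} is an equality for every $Z_\phi$. The second is an equality for the uniform distribution on the vertices of an equilateral triangle.

\begin{corollary}
For every $Z$ and every complex $c$ with $|c+1|\ge2$, the sharp inequalities
\begin{equation}\label{pencil}
|\mu_4+c\mu_2^2|\le\frac{|c+1|}{16}d^4\qquad\text{and}\qquad|\mu_2\mu_4-\mu_2^3|\le\frac{\sqrt3}{144}d^6
\end{equation}
hold.
\end{corollary}

\begin{proof}
By \eqref{quick}, $|\mu_4+c\mu_2^2|\le\frac18+(|c+1|-2)|\mu_2|^2$. Now use \eqref{mu2}. Equality holds for two equally likely values.

Also $|\mu_2\mu_4-\mu_2^3|\le|\mu_2|(\frac18-2|\mu_2|^2)$. The right side has its maximum $\sqrt3/144$ at $|\mu_2|=1/(4\sqrt3)$, and some $Z_\phi$ has this value of $|\mu_2|$.
\end{proof}

The case $c=3$ extends the first inequality in \eqref{real2}. The case $c=-3$ bounds the fourth cumulant by $d^4/8$. The case $c=0$ is not covered and requires more work.

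\begin{theorem}
For every $Z$ we have
\begin{equation}\label{ellipse}
256|\mu_4|^2+32d^4|\mu_2|^2\le3d^8
\end{equation}
and
\begin{equation}\label{main}
|\mu_4|\le\frac5{48}d^4 .
\end{equation}
Equality holds in \eqref{ellipse} for every $Z_\phi$. For $d>0$, equality holds in \eqref{main} if and only if the values of $Z$ are the vertices of an equilateral triangle, with probabilities $\frac23,\frac16,\frac16$.
\end{theorem}

\begin{proof}
The equalities for $Z_\phi$ and $Z_0$ follow from \eqref{fam}. For the inequalities we must bound $\Psi=|\mu_4|^2+\lambda|\mu_2|^2$ for $\lambda=\frac18$ and for $\lambda=0$.

\smallskip
\emph{Step 1. Reduction to isosceles triangles.} Let $\E Z=0$. The probability vectors on the points $z_i$ that have mean zero form a polytope. It is defined by three real linear equations, so each vertex has at most three nonzero coordinates. On this polytope $\mu_2$ and $\mu_4$ are linear, and $\Psi$ is convex. We may therefore assume that there are at most three points. After a dilation, which does not decrease $\Psi$, two of them satisfy $|z_1-z_2|=1$.

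Now fix $z_1,z_2$ and the probabilities, and let $z_3$ range over the lens $\{|z-z_1|\le1,\ |z-z_2|\le1\}$, allowing the mean to move. The central moments are polynomials in $z_3$. Hence $\Psi$ is subharmonic and attains its maximum on the boundary of the lens. It thus suffices to treat the values
\[
0,\ e^{i\theta/2},\ e^{-i\theta/2}\qquad(0\le\theta\le\pi/3)
\]
with nonnegative probabilities $p,p_1,p_2$.

\smallskip
\emph{Step 2. An identity.} Put
\[
t=2\cos\theta-1\in[0,1],\quad w=(1-t)p_1p_2,\quad q=p(1-p),\quad h=1-3q,\quad u=q-2w .
\]
The quantities $v$, $\mu_2$ and $\mu_4+3\mu_2^2$ are the sums over $i<j$ of $p_ip_j$ times $|z_i-z_j|^2$, $(z_i-z_j)^2$ and $(z_i-z_j)^4$, respectively. Since $e^{\pm2i\theta}=(1+t)e^{\pm i\theta}-1$, we obtain
\[
v=q+w,\qquad \mu_2=pp_1e^{i\theta}+pp_2e^{-i\theta}-w,\qquad \mu_4=-3\mu_2^2+(1+t)\mu_2-u .
\]
Write $x=\re\mu_2$, $\rho=|\mu_2|^2$ and $\rho_0=v^2-3pw$. Then
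\begin{equation}\label{xrho}
x=\tfrac12(1+t)q-w,\qquad \rho=v^2-(3+t)pw=\rho_0-tpw,
\end{equation}
and
\begin{align*}
|\mu_4|^2&=(3\rho-u)^2+\bigl((1+t)\rho-2xu\bigr)(1+t-6x)\\
&=(3\rho_0-u-3tpw)^2+w\bigl[6q-3p-3w+t(w-4p^2)-pt^2\bigr](h+6w+th).
\end{align*}
Introduce
\begin{gather*}
y=\tfrac14-v=(p-\tfrac12)^2-w,\qquad Q=1-9p+12p^2,\\
G=6y^2+(12p-1)y-\tfrac18-p(1-3p).
\end{gather*}
Regard $|\mu_4|^2$ as a cubic in $t$ with $p$ and $w$ fixed. Its coefficients are
\begin{align*}
t^0&:\ \tfrac3{256}-\tfrac18\rho_0-3y^3(1-3y)-54pwy^2, & t^1&:\ w\bigl[12py+(1-3p)G\bigr],\\
t^2&:\ w\bigl[wQ-ph(1+4p)\bigr], & t^3&:\ -pwh .
\end{align*}
Therefore
\begin{equation}\label{id}
|\mu_4|^2=\tfrac3{256}-\tfrac18\rho_0-T+twK,
\end{equation}
where, with $H=h(1+4p+t)$,
\begin{align*}
T&=3y^3(1-3y)+pw\bigl(54y^2-12t\max(y,0)+Ht^2\bigr),\\
K&=(1-3p)G+twQ+12p\min(y,0).
\end{align*}

From $0\le w\le\frac14(1-t)(1-p)^2$ we get $4y\ge t(1-p)^2-p(2-3p)$, and so
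\begin{equation}\label{c1}
tw\le\tfrac1{16}(1-p)^2,\qquad 4y+4p\ge t,\qquad -\min(\tfrac1{12},\tfrac p2)\le y\le\tfrac14 .
\end{equation}
Moreover, $y<0$ forces $p<\frac23$. From \eqref{xrho} we also get
\begin{equation}\label{c2}
x\ge\tfrac12q-w=\tfrac1{12}+y+\tfrac16(3p-1)(2-3p).
\end{equation}

\smallskip
\emph{Step 3. We have $K\le p/8$. If $\rho\le\frac1{144}$, then $K\le0$.}

Let $p\le\frac13$. We can rewrite $G$ as
\[
G=-p^2(1-6p^2)-w\bigl(6y+6p+6p^2+\tfrac12\bigr),
\]
so $G\le-tw$ by \eqref{c1}. Since $Q\le1-3p$, it follows that $K\le0$.

Let $p>\frac13$. Discard the nonpositive term $6(1-3p)y^2$ of $K$, and also the term $(1-3p)(12p-1)y$ if $y\ge0$. As $(1-3p)(12p-1)+12p=2-3Q$, this leaves
\[
K\le(3p-1)\bigl(\tfrac18-p(3p-1)\bigr)+twQ+(2-3Q)\min(y,0).
\]
Suppose $p\ge\frac12$. The first term is at most $-\frac1{16}$. The second is at most $\frac1{16}$, because $tw\le\frac1{64}$ and $Q\le4$. The third is nonpositive, because $Q\le\frac13$ on $[\frac12,\frac23]$. So $K\le0$.

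Suppose $\frac13<p<\frac12$. Then $Q<0$, and
\[
K\le\tfrac18(3p-1)+2\min(y,0)\le p/8 .
\]
If in addition $\rho\le\frac1{144}$, then $x\le\frac1{12}$. So \eqref{c2} gives $y\le-\frac1{12}(3p-1)$, and hence $K\le0$.

\smallskip
\emph{Step 4. We have $T\ge0$. If $\rho\le\frac1{144}$, then}
\begin{equation}\label{Tb}
T\ge\tfrac18\bigl(\tfrac1{144}-\rho_0\bigr),
\end{equation}
\emph{with equality only when $t=y=0$ and $\rho_0=\frac1{144}$.}

We need three preliminary estimates. First, $p(9-12p)\le\frac{27}{16}$ and $h\ge\frac14$, so
\[
H\ge h(1+4p)=1+p-p^2(9-12p)\ge\max\bigl(1-\tfrac{11}{16}p,\ \tfrac14+p\bigr).
\]
Thus $H\ge\frac23$ always, and $H\ge\frac34$ when $p\le\frac13$ or $p\ge\frac12$.

Second, there are nonnegative $p_1',p_2'$ with sum $1-p$ and product $w$. By Step 2 with $t=0$, the probabilities $p,p_1',p_2'$ on a unit equilateral triangle give the same $v$, and give $|\mu_2|^2=\rho_0$. In \eqref{equi} we then have $|\zeta|^2=\frac14+3y$. Put $s=|\zeta|-\frac12=3y/(|\zeta|+\frac12)$. Then
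\[
9\rho_0\ge|\zeta|^2(1-|\zeta|)^2=(\tfrac14-s^2)^2\ge\tfrac1{16}-\tfrac12s^2 .
\]
Consequently
\begin{equation}\label{r0}
\tfrac1{144}-\rho_0\le\tfrac12y^2\ \text{ if }y\ge0,\qquad \tfrac1{144}-\rho_0\le2y^2\ \text{ if }y<0 .
\end{equation}

Third, if $\rho\le\frac1{144}$, then \eqref{xrho} gives
\begin{equation}\label{pw}
4pw\ge(\tfrac14-y)^2-\tfrac1{144}\ge\tfrac1{18}-\tfrac12y .
\end{equation}

Now let $y\ge0$. Then $3y^3(1-3y)\ge\frac34y^3$ and $54y^2-12ty+Ht^2\ge\frac23(t-9y)^2$, so $T\ge0$. If $\rho\le\frac1{144}$, then \eqref{c2} excludes $\frac13<p<\frac23$. Hence $H\ge\frac34$, and
\[
54y^2-12ty+Ht^2\ge6y^2+\tfrac34(t-8y)^2 .
\]
With \eqref{pw} this gives $T\ge y^2(\frac34y+6pw)\ge\frac1{12}y^2$.

Next let $y<0$. Since $|y|\le\frac1{12}$, we have $T\ge y^2(54pw-\frac{15}4|y|)$. If $p\ge\frac1{12}$, then $w\ge|y|$ gives $54pw\ge\frac92|y|$. If $p<\frac1{12}$, then $w>\frac16$ and $p\ge2|y|$ give $54pw\ge18|y|$. So $T\ge0$. If $\rho\le\frac1{144}$, then \eqref{pw} gives $54pw\ge\frac34+\frac{27}4|y|$, and so $T\ge\frac34y^2$.

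Comparison with \eqref{r0} proves \eqref{Tb}, with strict inequality when $y\ne0$. When $y=0$ we have $T=pwHt^2$, $pw>0$ and $\rho_0\ge\frac1{144}$. This gives the statement about equality.

\smallskip
\emph{Step 5. Conclusion.} By \eqref{xrho}, \eqref{id} and Steps 3 and 4,
\[
\tfrac3{256}-\tfrac18\rho-|\mu_4|^2=T+tw\bigl(\tfrac p8-K\bigr)\ge0 .
\]
This is \eqref{ellipse}. Note that $\frac3{256}-\frac18\cdot\frac1{144}=(\frac5{48})^2$. Hence $|\mu_4|<\frac5{48}$ when $\rho>\frac1{144}$. When $\rho\le\frac1{144}$ we have $K\le0$, and \eqref{id} and \eqref{Tb} give $|\mu_4|\le\frac5{48}$. Equality then requires $t=y=0$ and $\rho=\frac1{144}$. By \eqref{equi} and \eqref{fam}, the distribution is then a congruent copy of that of $Z_0$.

Finally, let $Z$ be any variable with $\E Z=0$, $d=1$ and $|\mu_4|=\frac5{48}$. Write its distribution as a convex combination, with positive coefficients, of vertices of the polytope in Step 1. Each of these vertices has $|\mu_4|=\frac5{48}$. So it has diameter $1$ and, by \eqref{real1}, three atoms. As a polynomial in $z_3$, its $\mu_4$ has leading coefficient $p_3(1-p_3)(1-3p_3+3p_3^2)\ne0$. By the maximum modulus principle $z_3$ lies on the boundary of the lens, and so the vertex is a copy of $Z_0$.

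Distinct vertices would be supported on distinct unit equilateral triangles. By Jung's theorem \cite{jung}, a plane set of diameter $1$ lies in a disc of radius $1/\sqrt3$, so these triangles would have the same circumcircle. But a point of that circle which is not a vertex of one triangle is at distance greater than $1$ from one of its vertices. Hence only one vertex of the polytope occurs.
\end{proof}

For $Z_0$ we have $\E|Z-\E Z|^4=\frac{17}{144}>\frac5{48}$. Thus no improvement of \eqref{leka} could yield \eqref{main}.

\begin{corollary}
Let $a,b\ge0$. There is a $Z$ with $d\le1$, $|\mu_2|\ge a$ and $|\mu_4|\ge b$ if and only if
\[
a\le\tfrac14,\qquad b\le\tfrac5{48},\qquad 256b^2+32a^2\le3,
\]
and then $Z$ may be taken among the $Z_\phi$. In particular, every $Z$ satisfies the sharp inequality
\begin{equation}\label{prod}
|\mu_2\mu_4|\le\frac{3\sqrt2}{256}d^6 .
\end{equation}
\end{corollary}

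\begin{proof}
The conditions are necessary by \eqref{mu2} and Theorem 2.3. Conversely, take $Z_0$ if $a\le\frac1{12}$, and otherwise take a $Z_\phi$ with $|\mu_2|=a$. The inequality \eqref{prod} follows from \eqref{ellipse} and the arithmetic--geometric mean inequality. It is an equality for $Z_\phi$ when $\cos3\phi=-\frac7{16}$.
\end{proof}

Since $3\sqrt2/256=0.01657\ldots$ and $4/243=0.01646\ldots$, the second inequality in \eqref{real2} fails for complex variables, although by less than one percent.

\begin{corollary}
Let $c$ be real. The best constant $C$ in $|\mu_4+c\mu_2^2|\le Cd^4$ is the same for complex variables as for real variables if and only if $c\le-3$ or $c\ge1$.
\end{corollary}

\begin{proof}
For such $c$, both constants equal $|c+1|/16$ by Corollary 2.2. Let $-3<c<1$. For a real variable, \eqref{key} gives $\mu_2^2\le\mu_4\le\mu_2-3\mu_2^2$. So the real constant is at most
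\[
R=\max\Bigl(\frac{|c+1|}{16},\ \frac1{4(3-c)}\Bigr).
\]
If $c\le\frac12$, then \eqref{famc} for $Z_0$ gives the value $(15-c)/144>R$.

If $\frac12<c<1$, then $R=\frac1{4(3-c)}$. Choose $\cos3\phi=\frac{(3+c)(3-5c)}{4c(3-c)}$, which lies in $(-1,1)$. Then \eqref{famc} gives
\[
|\mu_4+c\mu_2^2|^2=\frac{(1+c)^3}{256\,c\,(3-c)}=R^2+\frac{(1-c)^3(3+c)}{256\,c\,(3-c)^2}>R^2 .\qedhere
\]
\end{proof}

For $-3\le c\le0$ the complex constant equals $(15-c)/144$, by convexity in $c$ from the cases $c=-3$ and $c=0$. We have not determined it for $0<c<1$.

We now turn to $n$ equally weighted numbers. The left side of \eqref{real3} equals $\sum_{i<j}(z_i-z_j)^4$, which suggests looking at all even powers of the differences. The following fact about triangles is needed.

\begin{lemma}
Let $N=4$ or $N=8$, and let $a,b$ be complex numbers with $|a|,|b|,|a-b|\le1$. If $\re a^N$ is at least as large as both $\re b^N$ and $\re(a-b)^N$, then
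\[
\re b^N+\re(a-b)^N\le1 .
\]
\end{lemma}

\begin{proof}
By the symmetry between $b$ and $a-b$, we may assume that $\re b^N=1-\varepsilon$ with $0\le\varepsilon<\frac12$. We must show that $\re(a-b)^N\le\varepsilon$.

Let $\alpha,\beta\in(-\frac\pi3,\frac\pi3)$ be the arguments of $a^N$ and $b^N$. The numbers $|a|^N$, $|b|^N$, $\cos\alpha$ and $\cos\beta$ are all at least $1-\varepsilon$. In particular $\bigl||a|-|b|\bigr|\le1-(1-\varepsilon)^{1/4}\le\varepsilon/2$. After multiplying $a$ and $b$ by a common $N$-th root of unity, and conjugating if necessary, we have
\[
\arg b=\beta/N,\qquad \arg a=(2\pi l+\alpha)/N,
\]
with an integer $0\le l\le N/2$. Put $\theta=\arg a-\arg b$, so that
\begin{equation}\label{cos}
|a-b|^2=(|a|-|b|)^2+4|a||b|\sin^2(\theta/2).
\end{equation}

If $l\ge2$, then $\frac{5\pi}{24}<\frac\theta2<\frac{7\pi}{12}$. So \eqref{cos} gives $|a-b|^2\ge2\sqrt2\sin^2\frac{5\pi}{24}>1$, which is impossible.

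If $l=0$, then $|\theta|\le\psi/2$, where $\psi=\arccos(1-\varepsilon)$. Hence
\[
4\sin^2(\theta/2)=2-2\cos\theta\le2-2\cos^2(\psi/2)=\varepsilon .
\]
So $|a-b|^2\le\varepsilon+\frac14\varepsilon^2\le\frac98\varepsilon$, and $|a-b|^N\le\frac{81}{64}\varepsilon^2\le\varepsilon$.

Let $l=1$, so that $\frac\pi6<\theta<\frac{2\pi}3$. With $\tau=\frac12(\arg a+\arg b)$ we have
\[
a-b=i|a-b|e^{i(\tau-\xi)},\qquad \xi=\arctan\Bigl(\frac{|a|-|b|}{|a|+|b|}\cot\frac\theta2\Bigr).
\]
Therefore
\[
(a-b)^N=-|a-b|^Ne^{i\Theta},\qquad\Theta=\tfrac12(\alpha+\beta)-N\xi .
\]
It is enough to show that $|\Theta|\le\pi/2$. Put $\Lambda=\bigl|\log|a/b|^N\bigr|$. Since $\tanh s\le s$ and $\arctan s\le s$ for $s\ge0$, we have $N|\xi|\le\frac12\Lambda\cot(\theta/2)$.

Suppose $\theta\ge\pi/4$, so that $\cot(\theta/2)<\frac52$. Let $\gamma=\alpha$ if $|a|\le|b|$, and $\gamma=\beta$ otherwise. Both $a^N$ and $b^N$ have real part greater than $\frac12$, so $\Lambda\le\log(2\cos\gamma)\le\log2-\frac12\gamma^2$. Thus
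\[
|\Theta|\le\frac\pi6+\frac{|\gamma|}2+\frac54\log2-\frac58\gamma^2\le\frac\pi6+\frac54\log2+\frac1{10}<\frac\pi2 .
\]
Suppose $\theta<\pi/4$, which can happen only for $N=8$. By \eqref{cos},
\[
|a-b|^8\le\bigl(\tfrac1{16}+2-\sqrt2\bigr)^4<\tfrac15 ,
\]
so we may assume $\varepsilon<\frac15$. Then $\Lambda<\frac14$ and $\cot(\theta/2)<4$. Hence $|\Theta|<\frac\pi3+\frac12<\frac\pi2$.
\end{proof}

\begin{theorem}
Fix integers $n\ge3$ and $k\ge1$. The inequality
\begin{equation}\label{mantel}
\Bigl|\sum_{i<j}(z_i-z_j)^{2k}\Bigr|\le\Bigl\lfloor\frac{n^2}4\Bigr\rfloor\max_{i,j}|z_i-z_j|^{2k}
\end{equation}
holds for all real $z_1,\dots,z_n$. It holds for all complex $z_1,\dots,z_n$ if and only if $2k\in\{2,4,8\}$.
\end{theorem}

\begin{proof}
Let the diameter be $1$. For real numbers the sum is at most $\sum_{i<j}|z_i-z_j|$. This is at most $\lfloor n^2/4\rfloor$, because each gap between consecutive numbers is crossed by at most that many pairs.

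For complex numbers, rotate so that the sum in \eqref{mantel} is nonnegative. If $k=1$, use $\re(z_i-z_j)^2\le(\re z_i-\re z_j)^2$ and the real case.

Let $2k=4$ or $8$, and put $W_{ij}=\re(z_i-z_j)^{2k}$. We show that $\sum_{i<j}W_{ij}\le\lfloor n^2/4\rfloor$ for any $n$ points of diameter at most $1$. The argument is the classical induction for Mantel's theorem on triangle-free graphs \cite{man}. The cases $n=1,2$ are clear. For $n\ge3$, label the points so that $W_{12}$ is the largest of the $W_{ij}$ with $i\ne j$. Lemma 2.6, with $a=z_1-z_2$ and $b=z_1-z_j$, gives $W_{1j}+W_{2j}\le1$ for each $j\ge3$. Hence
\[
\sum_{i<j}W_{ij}\le1+(n-2)+\Bigl\lfloor\frac{(n-2)^2}4\Bigr\rfloor=\Bigl\lfloor\frac{n^2}4\Bigr\rfloor .
\]

Every other $k$ is odd and at least $3$, or even and at least $6$. Put $\theta=\pi/k$ in the first case and $\theta=2\pi/k$ in the second. Then $\theta\le\pi/3$, so the points $0,e^{\pm i\theta/2}$ have diameter $1$. The $2k$-th powers of their differences are $(-1)^k$, $(-1)^k$ and $(-1)^k(2\sin\frac\theta2)^{2k}$. Place $\lfloor n/2\rfloor$ of the numbers at $0$, one at $e^{i\theta/2}$, and the rest at $e^{-i\theta/2}$. The left side of \eqref{mantel} is then
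\[
\lfloor n^2/4\rfloor+(\lceil n/2\rceil-1)\bigl(2\sin\tfrac\theta2\bigr)^{2k}>\lfloor n^2/4\rfloor .\qedhere
\]
\end{proof}

Equality holds in \eqref{mantel} when the numbers are split as evenly as possible between two points. The case $k=2$ extends \eqref{real3}, which is \cite[Corollaries 2.2 and 2.3]{partII}, to complex numbers.

\section{Bounds for spreads of matrices}

Let $A$ be any $n\times n$ complex matrix with $n\ge2$ and eigenvalues $\lambda_1,\dots,\lambda_n$. Put
\[
\spd(A)=\max_{i,j}|\lambda_i-\lambda_j|,\qquad B=A-\frac{\tr A}{n}I,\qquad b_r=\frac{|\tr B^r|}{n}.
\]
By triangularization, $b_r=|\mu_r|$ for the uniform distribution on the list of eigenvalues. When the eigenvalues are real, \eqref{real1} gives $\spd(A)^4\ge12b_4$. In general, \eqref{leka} gives only $\spd(A)^4\ge\frac{27}4b_4$.

\begin{theorem}
Every complex square matrix $A$ satisfies
\begin{equation}\label{spd}
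\spd(A)^4\ge M(b_2,b_4):=\max\Bigl\{16b_2^2,\ \ \frac{16}3\Bigl(b_2^2+\sqrt{b_2^4+3b_4^2}\Bigr),\ \ \frac{48}5b_4\Bigr\}.
\end{equation}
If $F$ is continuous and nondecreasing in each variable, and $\spd(A)^4\ge F(b_2,b_4)$ for all matrices of all orders, then $F\le M$.
\end{theorem}

\begin{proof}
The three terms come from \eqref{mu2}, from \eqref{ellipse} solved for $d^4$, and from \eqref{main}.

Let $(a,b)\ne(0,0)$ be nonnegative, and put $d^4=M(a,b)$. By Corollary 2.4, some $dZ_\phi$ has $|\mu_2|\ge a$ and $|\mu_4|\ge b$. Approximating its probabilities by rationals gives diagonal matrices of spread at most $d$ for which $(b_2,b_4)$ tends to $(|\mu_2|,|\mu_4|)$. Hence $F(a,b)\le F(|\mu_2|,|\mu_4|)\le d^4$. For $(a,b)=(0,0)$, take $A=0$.
\end{proof}

The largest term in \eqref{spd} is the first when $b_4\le b_2^2$, the second when $b_2^2\le b_4\le15b_2^2$, and the third when $b_4\ge15b_2^2$. By Theorem 2.3, a matrix of positive spread can satisfy $\spd(A)^4=\frac{48}5b_4$ only if $6$ divides $n$. We have not determined the best constant in this inequality for each fixed $n$.

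Likewise, \eqref{quick} and \eqref{prod} give, for every $A$,
\[
\spd(A)^3\ge3\sqrt3\,b_3,\qquad \spd(A)^6\ge\frac{128\sqrt2}{3}\,b_2b_4 .
\]

\begin{theorem}
Let $A$ be any $n\times n$ complex matrix, $n\ge2$, and put $s_r=\tr B^r$. Then
\begin{equation}\label{four}
\spd(A)^4\ge\frac{|ns_4+3s_2^2|}{\lfloor n^2/4\rfloor}
\end{equation}
and
\[
\spd(A)^8\ge\frac{|ns_8+28s_2s_6-56s_3s_5+35s_4^2|}{\lfloor n^2/4\rfloor}.
\]
Both inequalities are sharp for every $n$.
\end{theorem}

\begin{proof}
By the binomial theorem and $s_1=0$, the numerators are the moduli of $\sum_{i<j}(\lambda_i-\lambda_j)^4$ and $\sum_{i<j}(\lambda_i-\lambda_j)^8$. Apply Theorem 2.7, the case $n=2$ being trivial. Equality holds for a projection of rank $\lfloor n/2\rfloor$.
\end{proof}

Thus both parts of \cite[Theorem 3.3]{partII} remain true, with a modulus inserted, when nothing is assumed about the eigenvalues.

\begin{example}
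Let $A$ be the direct sum of the $4\times4$ zero matrix and
\[
\begin{bmatrix}3&-3\\1&3\end{bmatrix}.
\]
Its eigenvalues are $0$ (four times) and $3\pm i\sqrt3$, so $\spd(A)^4=144$. Here $\tr B^2=6$ and $\tr B^4=-90$, so $b_2=1$ and $b_4=15$. The bound \eqref{mu2} gives $\spd(A)^4\ge16$, and \eqref{leka} gives $\spd(A)^4\ge101.25$. The bound \eqref{spd} gives the exact value $144$. The formula $12b_4$ for real spectra would give $180$, which is too large.
\end{example}

For normal matrices, the normalized trace may be replaced by any positive unital linear functional. The Hermitian case of the second inequality below is \cite[Theorem 3.5]{partII}.

\begin{theorem}
Let $A$ be a normal $n\times n$ matrix, let $\varphi$ be a positive unital linear functional on the $n\times n$ matrices, and put $C=A-\varphi(A)I$. Then
\[
\spd(A)^4\ge M\bigl(|\varphi(C^2)|,|\varphi(C^4)|\bigr)\quad\text{and}\quad\spd(A)^4\ge4\bigl|\varphi(C^4)+3\varphi(C^2)^2\bigr| .
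\]
\end{theorem}

\begin{proof}
Let $A=\sum\lambda_iP_i$ be the spectral resolution. The numbers $\varphi(P_i)$ form a probability vector. The variable that takes the value $\lambda_i$ with probability $\varphi(P_i)$ has $\mu_r=\varphi(C^r)$ and $d\le\spd(A)$. Now apply \eqref{mu2}, Theorem 2.3, and \eqref{pencil} with $c=3$.
\end{proof}

\section{Bounds for the span of a polynomial}

After a translation, a monic polynomial of degree $n\ge4$ with complex coefficients has the form
\begin{equation}\label{poly}
f(z)=z^n+a_2z^{n-2}+a_3z^{n-3}+a_4z^{n-4}+\dots+a_n .
\end{equation}
Its span $\spn(f)$ is the diameter of its set of roots. The case of real roots is treated in \cite{partI} and \cite[Theorem 4.2]{partII}.

\begin{theorem}
For every polynomial \eqref{poly}, the number $\spn(f)^4$ is at least as large as each of
\[
\frac{96}{5n}\,|a_2^2-2a_4|,\qquad \frac{32}{3n^2}\Bigl(2|a_2|^2+\sqrt{4|a_2|^4+3n^2|a_2^2-2a_4|^2}\Bigr)
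\]
and
\[
\frac{|(2n+12)a_2^2-4na_4|}{\lfloor n^2/4\rfloor}.
\]
\end{theorem}

\begin{proof}
The companion matrix of $f$ has trace zero and spread $\spn(f)$. By Newton's identities, $s_2=-2a_2$ and $s_4=2(a_2^2-2a_4)$. Substitute these values in \eqref{spd} and \eqref{four}.
\end{proof}

The first two bounds are attained by $f(z)=(z+1)^4(z^2-4z+7)$, for which $a_2=-3$, $a_4=27$ and $\spn(f)^4=144$. The third is attained in every degree by a polynomial with two distinct roots, of multiplicities $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.

\end{document}
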